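# Sampling-based decomposition with independent samples: the robust limit and sharp error rates

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines what is computed by the decomposition algorithm of Dantzig, Glynn and Infanger for two-stage stochastic programs, in which each of $m$ iterations adds a cut estimated from $n$ new scenarios. We assume that the costs, their subgradients and the first-stage region are bounded. As $m,n\to\infty$, the master value and a uniformly chosen iterate approach optimality for a distributionally robust problem over the Kullback–Leibler ball of radius $(\log m)/n$. Hence, unless some optimal decision has zero variance, the master value is consistent if and only if $\log m=o(n)$.

Sharper results hold for problems with a smooth, nondegenerate interior minimum, when $m\ge(\log n)^2$ and $\log m=o(n)$. If the standard deviation of the cost has a nonzero gradient at the minimum and the master solutions are vertices, the excess cost of a uniformly chosen iterate has exact order $(n\log m)^{-1/2}+(\log m)/n$. This is at least $n^{-2/3}$, whereas common random numbers achieve $1/n$. For these smooth problems, the lower confidence bound of Glynn and Infanger is asymptotically valid when $\log m=o(n^{1/3})$, and its coverage can tend to zero once $(\log m)/n^{1/3}\to\infty$. Under stagewise independence and Lipschitz conditions, the robust limit extends in nested form to stochastic dual dynamic programming with resampling.

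**Mathematics Subject Classification** 90C15 Stochastic programming · 90C17 Robustness in mathematical programming · 60F10 Large deviations · 62G15 Tolerance and confidence regions

## 1 Introduction

We study the two-stage stochastic linear program

$$z^*=\min\{cx+Ez^*(x;\Lambda):\ Ax=b,\ x\ge0\},\tag{1}$$

in which $\Lambda=(q,T,W,h)$ has distribution $P$ and

$$z^*(x;\Lambda)=\min\{qy:\ Wy=h+Tx,\ y\ge0\}.$$

Dantzig and Glynn [4] and Infanger [13] proposed solving (1) by Benders decomposition, with each cut estimated from a new sample of $n$ scenarios. An estimated cut can lie above the true objective, so the value $V_m$ of the master problem after $m$ iterations need not be a lower bound on $z^*$.

Following Dantzig and Infanger [5], Glynn and Infanger [9] showed that a lower confidence bound is obtained by subtracting about $\sigma(x^*)\sqrt{2(\log m)/n}$ from $V_m$. Here $\sigma(x^*)$ is the standard deviation of the cost at a minimizer. Their analysis covers $m=o(n^{1/2})$, and it controls $V_m$ only from above. It does not say whether the correction is needed, where the iterates go, or whether further iterations improve them.

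The main contribution of this paper is to answer these questions for problems with bounded costs, subgradients and first-stage region. We show that the algorithm asymptotically solves

$$\rho(r)=\min_{Ax=b,\,x\ge0}\ \sup_{Q:\,\mathrm{KL}(Q\|P)\le r}\{cx+E_Qz^*(x;\Lambda)\},\qquad r=\frac{\log m}{n},\tag{2}$$

where KL denotes relative entropy. The master problem is governed by the most pessimistic samples drawn so far, so the iteration count acts as a risk-aversion parameter. The same holds, with nested ambiguity sets, for the multistage method of Pereira and Pinto [20] when its cuts are built from new samples.

For smooth problems we also find the exact order of the excess cost. It is the sum of a fluctuation term $(n\log m)^{-1/2}$ and a drift term $(\log m)/n$, under the conditions of Theorem 2. Iterating therefore helps until $\log m$ is of order $n^{1/3}$, and does harm afterwards. At the same threshold the confidence bound of [9] can lose its validity.

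Our statements about solutions concern an iterate chosen uniformly from the first $m$; Sect. 2 explains why. The constants can grow exponentially with the number of first-stage variables, except for a stabilized variant treated in Sect. 6.

Earlier convergence theories prevent the errors in the cuts from accumulating. Stochastic decomposition (Higle and Sen [12]) revises its old cuts. Methods based on sample-average approximation use cuts that are valid for a common sample; see Guigues et al. [11] for finite-sample bounds and Pasupathy and Song [19] for a sequential scheme. Leclère [17, Sect. 5.4] lowers each sampled cut by a confidence radius, and shows that without this shift stochastic dual dynamic programming can stall at a suboptimal policy. To our knowledge, the limit of the unmodified algorithm has not been identified.

Several ingredients are classical. When there is only one feasible decision, (2) reduces to a form of the Erdős–Rényi law [6] for the largest of many sample means. The inner supremum is the entropic value-at-risk of Ahmadi-Javid [1]. Its expansion for small $r$ is given by Lam [15], and the corresponding shift of a robust solution is studied by Gotoh et al. [10]. The link between sampled constraints and robust optimization is familiar from Calafiore and Campi [3], where the constraints are independent and identically distributed (iid). Our cuts are not iid, since each is generated at a point selected by the earlier ones. We handle this with counting arguments that descend from Kelley [14], Lan [16], and Forcier and Leclère [8].

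Section 2 establishes the robust limit. Section 3 gives the sharp rates for smooth problems, and Sect. 4 applies them to confidence bounds. Section 5 treats multistage programs. Section 6 discusses stabilization, the dropping of cuts and importance sampling. Section 7 evaluates the constants in an example.

## 2 The limit of sampling-based decomposition: general problems

Let $H=\{x:Ax=b,\ x\ge0\}$. We identify its affine hull with $\mathbb R^d$, $d\ge1$, and write $|\cdot|$ for the Euclidean norm. Let $\pi^*(x;\Lambda)$ be a jointly measurable selection of an optimal dual solution of the second-stage problem, and put

$$f(x,\Lambda)=cx+z^*(x;\Lambda),\qquad g(x,\Lambda)=c+\pi^*(x;\Lambda)T.$$

Our standing assumption for two-stage problems is the following.

**A1.** The set $H$ is nonempty and has finite diameter $D$. For every $x\in H$ and every outcome, the second-stage problem and its dual are feasible, $0\le f(x,\Lambda)\le B$, and $|g(x,\Lambda)|\le L$.

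The lower bound of zero is a normalization. By duality,

$$f(x',\Lambda)\ge f(x,\Lambda)+g(x,\Lambda)(x'-x),\qquad x,x'\in H,\tag{3}$$

so $f(\cdot,\Lambda)$ is convex and $L$-Lipschitz. We write $z(x)=Ef(x,\Lambda)$ and $\sigma^2(x)=\operatorname{var}f(x,\Lambda)$.

**Algorithm 1** (see [9]). Choose $X_0\in H$. For $i=1,2,\dots$:

1. Draw $\Lambda_{i,1},\dots,\Lambda_{i,n}$ independently from $P$, and independently of the past. Write $\hat z_i(x)=n^{-1}\sum_jf(x,\Lambda_{i,j})$.
2. Form the cut $\ell_i(x)=\hat z_i(X_{i-1})+G_i(x-X_{i-1})$, where $G_i=n^{-1}\sum_jg(X_{i-1},\Lambda_{i,j})$.
3. Compute $V_i=\min_{x\in H}\max_{k\le i}\ell_k(x)$ and a minimizer $X_i$.

Let $\mathcal F_i$ be the history of the first $i$ iterations. Any $\mathcal F_i$-measurable choice of $X_i$ is allowed. The values $V_i$ are nondecreasing, and $\ell_i\le\hat z_i$ on $H$ by (3). Throughout, $m\ge2$,

$$r=\frac{\log m}{n},\qquad\delta=\frac1{\sqrt{n\log m}},$$

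and $I$ is uniform on $\{1,\dots,m\}$ and independent of the run.

For a bounded random variable $Y$, let $\psi(\lambda)=\log Ee^{\lambda Y}$. For $s\ge0$, define

$$\mathcal E_s(Y)=\sup\{E_QY:\ \mathrm{KL}(Q\|P)\le s\}=\inf_{\lambda>0}\frac{s+\psi(\lambda)}{\lambda}.\tag{4}$$

The second equality is the standard duality formula [1]. Put $R_s(x)=\mathcal E_s(f(x,\Lambda))$, so that $\rho(s)=\min_HR_s$.

The function $s\mapsto\mathcal E_s(Y)-EY$ is concave and nondecreasing, and it vanishes at zero. If $0\le Y\le B$, Pinsker's inequality bounds it by $B\min\{1,\sqrt{s/2}\}$. Consequently,

$$|\mathcal E_{s'}(Y)-\mathcal E_s(Y)|\le B\,\frac{|s'-s|}{s}\min\{1,\sqrt{s/2}\},\qquad s>0,\ s'\ge0.\tag{5}$$

In particular, changing the radius $r$ by $k/n$ changes $R_r$ by at most $Bk\delta$.

The trial points are chosen adaptively, so we need a large deviations estimate that is uniform over distributions.

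**Lemma 1** *Let $0\le Y\le B$, let $\bar Y$ be the mean of $n$ independent copies of $Y$, and let $s\ge0$ and $\epsilon\ge8B/n$. Then*

$$P(\bar Y>\mathcal E_s(Y))\le e^{-ns},\qquad P(\bar Y\ge\mathcal E_s(Y)-\epsilon)\ge\frac14\min\Big\{1,\frac{\epsilon\sqrt n}{B}\Big\}e^{-ns}.$$

*Proof* Write $R=\mathcal E_s(Y)$. For $t>R$, (4) gives a $\lambda>0$ with $\lambda t-\psi(\lambda)\ge s$. Chernoff's bound gives $P(\bar Y\ge t)\le e^{-ns}$, and letting $t\downarrow R$ proves the first inequality.

We next show that, for every distribution on $[0,B]$,

$$P(|\bar Y-EY|\le\epsilon/2)\ge\tfrac14\min\{1,\epsilon\sqrt n/B\}.\tag{6}$$

Let $w=n\epsilon/2\ge4B$, and let $v\le B\sqrt n/2$ be the standard deviation of $n\bar Y$. If $w\ge\sqrt2\,v$, Chebyshev's inequality gives probability at least $1/2$. Otherwise, use $2\Phi(t)-1\ge0.59t$ on $[0,\sqrt2]$, where $\Phi$ is the standard normal distribution function. The Berry–Esseen theorem, with the constant $0.56$ of [21], bounds the error of the normal approximation by $0.56B/v$. The probability in (6) is thus at least

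$$(0.59w-1.12B)/v\ge0.31w/v\ge0.31\,\epsilon\sqrt n/B.$$

If $R-\epsilon/2\le EY$, the second inequality follows from (6). Otherwise $EY<R-\epsilon/2<\operatorname{ess\,sup}Y$, so for some $\lambda>0$ the tilted law $dP_\lambda=e^{\lambda Y-\psi(\lambda)}dP$ has mean $R-\epsilon/2$. On the event $\{R-\epsilon\le\bar Y\le R\}$, the likelihood ratio of the sample under $P$ relative to $P_\lambda$ satisfies

$$e^{-n(\lambda\bar Y-\psi(\lambda))}\ge e^{-n(\lambda R-\psi(\lambda))}\ge e^{-ns},$$

by (4). Apply (6) to $P_\lambda$. □

Call an index $i\in\{1,\dots,m\}$ *$\epsilon$-deep* if $\hat z_{i+1}(X_i)>V_i+\epsilon$. Call the problem *finite* if $\Lambda$ has finitely many outcomes and $\pi^*$ takes finitely many values, as it does when basic dual solutions are used.

**Lemma 2** *Under A1, the number of $\epsilon$-deep indices is at most $(1+2B/\epsilon)(1+8LD/\epsilon)^d$. For a finite problem with $k$ outcomes, its expectation is also at most $C(1+\sqrt r/\epsilon)^k$, where $C$ depends only on the problem.*

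*Proof* A volume argument partitions $H$ into at most $(1+4D/a)^d$ cells of diameter at most $a$. Take $a=\epsilon/(2L)$, and divide $[0,B]$ into intervals of length at most $\epsilon/2$. Define the type of $i$ to be the cell of $X_i$ together with the interval of $\hat z_{i+1}(X_i)$. If $j<i$ have the same type, then

$$V_i\ge\ell_{j+1}(X_i)\ge\hat z_{j+1}(X_j)-\epsilon/2\ge\hat z_{i+1}(X_i)-\epsilon.$$

So only the first index of each type can be $\epsilon$-deep.

For a finite problem, $\ell_{i+1}=\sum_\omega\hat p_{i+1}(\omega)a_\omega$. Here $\hat p_{i+1}$ is the empirical distribution, and $(a_\omega)$ is one of finitely many lists of affine functions, all bounded on $H$ by some $B'$. Now let the type of $i$ consist of this list and the grid cube of side $\epsilon/(kB')$ containing $\hat p_{i+1}$. Cuts of the same type differ by at most $\epsilon$ on $H$, so again only the first index of a type can be $\epsilon$-deep.

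By Hoeffding's inequality, all coordinates of $\hat p_{i+1}$ are within $\sqrt r$ of their means, except with probability $2k/m^2$. This region meets $O((1+\sqrt r/\epsilon)^k)$ cubes, and the expected number of exceptional indices is at most $2k/m$. □

We can now state the basic result.

**Theorem 1** *Assume A1. Let $0<\alpha<1$ and $\epsilon\ge8B/n$, and let $N\ge1$ bound the expected number of $\epsilon$-deep indices. Put*

$$K=\log\Big(\frac{4N}{\alpha}\max\Big\{1,\frac{B}{\epsilon\sqrt n}\Big\}\Big).$$

*If $\log m\ge K$, then with probability at least $1-2\alpha$,*

$$R_r(X_I)-2\epsilon-BK\delta\ \le\ V_I\ \le\ V_m\ \le\ \rho(r)+BK\delta.\tag{7}$$

*Proof* Let $x$ minimize $R_r$. Then $V_m\le\max_{i\le m}\hat z_i(x)$. By Lemma 1, this maximum exceeds $R_{r+K/n}(x)$ with probability at most $me^{-nr-K}\le\alpha$. The upper bound follows from (5).

For the lower bound, put $s=r-K/n\ge0$. On the event $\{R_s(X_i)>V_i+2\epsilon\}$, Lemma 1 shows that $i$ is $\epsilon$-deep with conditional probability, given $\mathcal F_i$, at least

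$$\tfrac14\min\{1,\epsilon\sqrt n/B\}e^{-ns}=\frac{N}{\alpha m}.$$

Taking expectations and summing over $i$ gives

$$\sum_{i=1}^mP(R_s(X_i)>V_i+2\epsilon)\le\alpha m.$$

Hence $R_s(X_I)\le V_I+2\epsilon$ with probability at least $1-\alpha$. Apply (5) once more. □

Since $\rho(r)\le R_r(X_I)$, inequality (7) controls both terms of

$$e_{m,n}=|V_m-\rho(r)|+\big(R_r(X_I)-\rho(r)\big).$$

**Corollary 1** *Assume A1, and let $m,n\to\infty$.*

*(a) We have $e_{m,n}\to0$ in probability. If $\sigma(x)>0$ at every minimizer of (1), then $V_m\to z^*$ in probability if and only if $(\log m)/n\to0$.*

*(b) If $(\log m)/\log n\to\infty$, then $e_{m,n}=O_P(\delta\log n+1/n)$.*

*(c) If the problem is finite, then $e_{m,n}=O_P(\delta\log\log m+1/n)$, however slowly $m$ grows.*

*Proof* Combine Theorem 1 with Lemma 2. For (a), fix an arbitrarily small $\epsilon$, so that $K=O(1)$. For (b), take $\epsilon=8B/n$, so that $K=O(\log n)$. For (c), take $\epsilon=B\delta+8B/n$. Since $\sqrt r/\delta=\log m$, this gives $K=O(\log\log m)$.

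It remains to prove the equivalence in (a). We have $\rho(s)\to z^*$ as $s\to0$. For $s>0$, let $x$ minimize $R_s$. Either $z(x)>z^*$, or $\sigma(x)>0$, in which case a small exponential tilt gives $R_s(x)>z(x)$. Thus $\rho(s)>z^*$, and the monotonicity of $\rho$ finishes the proof. □

In (b) and (c) the error is $o_P(\sqrt r)$. By comparison, when $\sigma(x)>0$ and $r$ is small, $R_r(x)-z(x)$ is close to $\sigma(x)\sqrt{2r}$; see Lemma 3 below. The corollary therefore distinguishes (2) from (1) even when the algorithm is consistent. At the other extreme, for a finite problem and sufficiently large $r$, the ball contains every point mass, and (2) minimizes the worst-case cost.

The random index cannot be replaced by $m$ under arbitrary tie-breaking. Take $f(x)=(|x|-1)^+$ on $[-2,2]$ and $X_0=0$. The master problem may return $0$ at the first $m-1$ iterations and $2$ at the last.

## 3 The limit of sampling-based decomposition: smooth problems

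We now add the usual second-order condition.

**A2.** Problem (1) has a minimizer $x^*$ in the interior of $H\subset\mathbb R^d$. The function $z$ is twice continuously differentiable near $x^*$, the matrix $\Gamma=\nabla^2z(x^*)$ is positive definite, and $\sigma=\sigma(x^*)>0$.

Define

$$\beta=\frac{\operatorname{cov}(f(x^*,\Lambda),g(x^*,\Lambda))}{\sigma},\qquad\nu=\beta^\top\Gamma^{-1}\beta,\qquad\gamma=\frac{E(f(x^*,\Lambda)-z^*)^3}{3\sigma^2}.$$

We shall see that $\beta=\nabla\sigma(x^*)$. In this section and the next,

$$n\to\infty,\qquad m\ge(\log n)^2,\qquad(\log m)/n\to0.\tag{8}$$

Put $\theta=\delta+r$ and $\bar r=(\log m-\frac12\log\log m)/n$. We write $Z=O_P(\delta)+o_P(r)$ if, for all $\alpha,\epsilon>0$, there is a $K$ such that $\limsup P(|Z|>K\delta+\epsilon r)\le\alpha$.

The next lemma gives uniform versions of Lam's expansion [15] and of the Bahadur–Rao upper estimate [2].

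**Lemma 3** *Let $Y$ take values in an interval of length $B'$, with standard deviation $\sigma_Y\ge\sigma_0>0$ and third central moment $\kappa_Y$. The following hold with constants depending only on $B'$ and $\sigma_0$.*

*(a) For small $s>0$, the infimum in (4) is attained at $\lambda=\sqrt{2s}/\sigma_Y+O(s)$, and*

$$\mathcal E_s(Y)=EY+\sigma_Y\sqrt{2s}+\frac{\kappa_Y}{3\sigma_Y^2}s+O(s^{3/2}).$$

*(b) For $0<\lambda\le1$, $w\ge1/n$ and real $t$,*

$$P(t\le\bar Y\le t+w)\le Cw\sqrt n\,e^{-n(\lambda t-\psi(\lambda))}.$$

*Proof* The minimizer in (4) solves $\lambda\psi'(\lambda)-\psi(\lambda)=s$, and the minimum is $\psi'(\lambda)$. The left side of this equation is increasing and equals $\sigma_Y^2\lambda^2/2+\kappa_Y\lambda^3/3+O(\lambda^4)$. Hence

$$\lambda=\frac{\sqrt{2s}}{\sigma_Y}-\frac{2\kappa_Ys}{3\sigma_Y^4}+O(s^{3/2}).$$

Substituting into $\psi'(\lambda)=EY+\sigma_Y^2\lambda+\kappa_Y\lambda^2/2+O(\lambda^3)$ proves (a).

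The probability in (b) is at most $e^{-n(\lambda t-\psi(\lambda))}P_\lambda(t\le\bar Y\le t+w)$. The variance of $Y$ under $P_\lambda$ is at least $e^{-B'}\sigma_0^2$. By the Berry–Esseen theorem, the tilted probability is at most $C(w\sqrt n+1/\sqrt n)$. □

**Theorem 2** *Assume A1, A2 and (8).*

*(a) The master value satisfies*

$$V_m=z^*+\sigma\sqrt{2\bar r}+(\gamma-\nu)r+O_P(\delta)+o_P(r).$$

*(b) The iterates satisfy $|X_I-x^*+\sqrt{2r}\,\Gamma^{-1}\beta|^2=O_P(\delta)+o_P(r)$, and*

$$z(X_I)-z^*=\nu r+O_P(\delta)+o_P(r).$$

*(c) Suppose also that $\beta\ne0$, and that each $(X_i,V_i)$ is a vertex of the polyhedron $\{(x,v):x\in H,\ v\ge\ell_k(x)\text{ for }k\le i\}$. Then for every $\alpha>0$ there is a $K$ such that*

$$\liminf P\big(\theta/K\le z(X_I)-z^*\le K\theta\big)\ge1-\alpha.$$

*Proof* Write $u=u(x)=|x-x^*|$. The letters $C$ and $\mu$ denote positive constants that depend only on the problem and may change from line to line. All estimates are for large $n$. By (8), $n\delta\to\infty$ and $\bar r/r\to1$.

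*Step 1: the geometry near $x^*$.* Let $\bar g(x)=Eg(x,\Lambda)$ and $\chi(x)=z^*-z(x)-\bar g(x)(x^*-x)$. We claim that, on $H$,

$$z(x)-z^*\ge\mu u^2,\qquad\chi(x)\ge\mu u^2,\qquad|\bar g(x)|\le Cu.\tag{9}$$

The convex function $\varphi(t)=z(x^*+t(x-x^*))$ has $\varphi'(0)=0$, and $\varphi''\ge\mu u^2$ on an interval $[0,t_0]$ that does not depend on $x$. This gives the first bound. The second follows from

$$\chi(x)\ge\int_0^1(\varphi'_-(1)-\varphi'(t))\,dt\ge\int_0^{t_0}(\varphi'(t_0)-\varphi'(t))\,dt.$$

The third holds because $\bar g$ is bounded and equals $\nabla z$ near $x^*$.

The remainder $f(x,\Lambda)-f(x^*,\Lambda)-g(x^*,\Lambda)(x-x^*)$ is nonnegative and has mean $O(u^2)$. Its covariance with the bounded variable $f(x^*,\Lambda)$ is therefore $O(u^2)$. Expanding the variance gives

$$\sigma(x)=\sigma+\beta^\top(x-x^*)+O(u^2).\tag{10}$$

Put $\Delta(x)=R_{\bar r}(x)-\rho(\bar r)\ge0$. Applying Pinsker's inequality to $f(x,\Lambda)-f(x^*,\Lambda)$, we obtain $R_{\bar r}(x)\ge R_{\bar r}(x^*)+\mu u^2-Cu\sqrt r$. Hence there is a constant $a_0\ge1$ such that

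$$\Delta(x)\ge\mu u^2\quad\text{when }u\ge a_0\sqrt\theta.\tag{11}$$

On any ball $u=O(\sqrt\theta)$, Lemma 3(a) and (10) give, uniformly,

$$R_{\bar r}(x)=z^*+\sigma\sqrt{2\bar r}+(\gamma-\nu)r+\tfrac12\big|\Gamma^{1/2}(x-x^*+\sqrt{2r}\,\Gamma^{-1}\beta)\big|^2+o(\theta).\tag{12}$$

By (11) and (12), $\rho(\bar r)=z^*+\sigma\sqrt{2\bar r}+(\gamma-\nu)r+o(\theta)$.

*Step 2: an upper bound on $V_m$.* Let $\bar x$ minimize $R_{\bar r}$, and let $\lambda$ attain the infimum in (4) for $f(\bar x,\Lambda)$ at radius $\bar r$. Then $\bar x\to x^*$ and $n\lambda\delta\to\sqrt2/\sigma$. Since $\sqrt n\,e^{-n\bar r}=1/(m\delta)$, Lemma 3(b) gives

$$P\big(t\le\hat z_i(\bar x)-\rho(\bar r)\le t+\delta\big)\le\frac Cme^{-n\lambda t}.$$

Summing over consecutive intervals and over $i\le m$, we find that, for $K\ge0$,

$$P(V_m\ge\rho(\bar r)+K\delta)\le Ce^{-\mu K}.\tag{13}$$

*Step 3: the time spent at poor points.* For $t\ge2\delta$, let $k=\min\{(t-2\delta)/(B\delta),\,n\bar r\}$. Apply Lemma 1 with radius $\bar r-k/n$ and tolerance $\delta$, and then use (5). Uniformly in $x\in H$,

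$$P\big(\hat z_1(x)>R_{\bar r}(x)-t\big)^{-1}\le Cme^{-k}\le C\big(me^{-\mu t/\delta}+\sqrt{\log m}\big).\tag{14}$$

By Hoeffding's inequality and a union bound, with probability tending to one, $|G_i-\bar g(X_{i-1})|\le C\sqrt r$ for all $i\le m$. In view of (9), there is a constant $C_1$ for which the event

$$\mathcal G=\big\{|G_i|\le C_1(u(X_{i-1})+\sqrt\theta)\text{ for all }i\le m\big\}$$

has probability tending to one. On $\mathcal G$, a cut generated in a set $U$ varies over $U$ by at most

$$\omega(U)=C_1\operatorname{diam}(U)\big(\sup\nolimits_Uu+\sqrt\theta\big).$$

Fix $\epsilon\in(0,1)$. Partition the ball $u<a_0\sqrt\theta$ into at most $C_\epsilon$ cells with $\omega(U)\le\epsilon\theta$. By (11), each shell $2^j\le u/(a_0\sqrt\theta)<2^{j+1}$, $j\ge0$, can be partitioned into at most $C$ cells with

$$\omega(U)\le\tfrac14\inf\nolimits_U\Delta,\qquad\inf\nolimits_U\Delta\ge\mu4^j\theta.$$

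Only $O(\log n)$ shells meet $H$.

Let $\tau\ge0$ and $K\ge2$, and set $v=\rho(\bar r)+\tau/2-\epsilon\theta-K\delta$. Call $i$ a *visit* to the cell $U$ if $X_i\in U$ and $\Delta(X_i)\ge\tau$. Call the visit *successful* if $\hat z_{i+1}(X_i)>v+\omega(U)$. At every visit,

$$R_{\bar r}(X_i)-v-\omega(U)\ge K\delta+\tfrac14\Delta(X_i).$$

By (14), the expected number of visits to $U$, up to and including the first successful one, is at most

$$C\big(m\exp(-\mu K-\mu\inf\nolimits_U\Delta/\delta)+\sqrt{\log m}\big).$$

On $\mathcal G$, a successful visit $i<m$ produces a cut that exceeds $v$ throughout $U$. Every later visit to $U$ then has master value above $v$. Sum over the cells and divide by $m$. Since $\log n\le\sqrt m$, we obtain

$$P\big(\Delta(X_I)\ge\tau,\ V_I\le v\big)\le C_\epsilon e^{-\mu K}+o(1).\tag{15}$$

Taking $\tau=0$ in (15) bounds $V_I$ from below. Together with (13), this shows that both $V_I$ and $V_m$ equal $\rho(\bar r)+O_P(\delta)+o_P(r)$, which proves (a).

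Taking $\tau=2\epsilon\theta+4K\delta$ and using (13) gives $\Delta(X_I)=O_P(\delta)+o_P(r)$. By (11), $u(X_I)=O_P(\sqrt\theta)$. Now (12) and the Taylor expansion of $z$ prove (b).

*Step 4: the iterates avoid $x^*$.* The upper bound in (c) follows from (b). For the lower bound, it suffices to consider subsequences along which $r/\delta$ either tends to infinity or stays bounded. In the first case the claim follows from (b), because $\nu>0$. Assume therefore that $r=O(\delta)$, and allow the constants to depend on the bound for $r/\delta$.

We show that a vertex near $x^*$ requires two high cuts that nearly agree at $x^*$, and that such a pair is unlikely. Put

$$\bar v=R_{\bar r}(x^*),\qquad Y_j=\ell_j(x^*),\qquad y_j=u(X_{j-1})/\sqrt\delta.$$

Let $\psi$ be the log moment generating function of $f(x^*,\Lambda)$, and let $\lambda$ attain the infimum in (4) at radius $\bar r$. Given $\mathcal F_{j-1}$, with $X_{j-1}=x$, the variable $Y_j$ is the mean of $n$ copies of

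$$Y^x=f(x,\Lambda)+g(x,\Lambda)(x^*-x).$$

The difference $f(x^*,\Lambda)-Y^x$ lies in $[0,2Lu]$ and has mean $\chi(x)$. Since $dP_\lambda/dP$ is bounded below, (9) gives

$$\log Ee^{\lambda Y^x}-\psi(\lambda)=\log E_\lambda e^{-\lambda(f(x^*,\Lambda)-Y^x)}\le-\mu\lambda u^2.$$

It follows that, for real $t$ and $w\ge1/n$,

$$P(t\le Y_j-\bar v\le t+w\mid\mathcal F_{j-1})\le\frac{Cw}{m\delta}\exp(-n\lambda t-\mu y_j^2).\tag{16}$$

Indeed, if $u\le\sigma/(4L)$, the standard deviation of $Y^x$ is at least $\sigma/2$, and Lemma 3(b) applies. For larger $u$, use Chernoff's bound. Half of the term $\mu u^2/\delta$ in the exponent then supplies the missing factor, because $e^{-\mu u^2/(2\delta)}\le n^{-1/2}\le w\sqrt n$. Summing (16) over intervals of length $\delta$ gives

$$P(Y_j-\bar v\ge t\mid\mathcal F_{j-1})\le\frac Cm\exp(-n\lambda t-\mu y_j^2).\tag{17}$$

By (12) and Step 3, we can choose $K$ with $\limsup P(V_I<\bar v-K\delta)\le\alpha/3$. For $\epsilon\in(0,1)$, let

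$$\mathcal A=\mathcal G\cap\{V_I\ge\bar v-K\delta\}\cap\{u(X_I)\le\epsilon\sqrt\delta\}.$$

On $\mathcal A$, the point $X_I$ is interior to $H$. The vertex assumption therefore forces at least two cuts to be active at $X_I$. Each active cut $j$ satisfies

$$|Y_j-V_I|\le C\epsilon(1+y_j)\delta.\tag{18}$$

By (17), the probability that some $j\le m$ has $y_j>y$ and $Y_j\ge\bar v-K\delta-C(1+y_j)\delta$ is at most

$$\sup_{y'\ge y}C\exp\big(C(K+1+y')-\mu y'^2\big).$$

Choose $y$, independently of $\epsilon$, to make this at most $\alpha/3$. Outside this exceptional event, (18) shows that on $\mathcal A$ there are $j<k\le m$ with

$$Y_j\ge\bar v-K'\delta,\qquad|Y_k-Y_j|\le K'\epsilon\delta,$$

where $K'$ does not depend on $\epsilon$.

Apply (16) to $Y_k$ given $\mathcal F_{k-1}$, and then (17) to $Y_j$. Each pair has probability at most $C'\epsilon/m^2$, with $C'$ independent of $\epsilon$. Therefore

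$$\limsup P\big(u(X_I)\le\epsilon\sqrt\delta\big)\le2\alpha/3+C'\epsilon.$$

Taking $\epsilon$ small and using (9) proves (c). □

Since $\delta^2r=n^{-2}$, we always have $\theta\ge n^{-2/3}$, and this order is attained when $\log m$ is of order $n^{1/3}$. If $m$ is a power of $n$, the excess cost in (c) has order $(n\log n)^{-1/2}$.

By contrast, using the same $n$ scenarios at every iteration and solving to optimality yields a sample-average solution. Under A1 and A2, that solution is within $O_P(n^{-1/2})$ of $x^*$ [22, Corollary 5.53], so its excess cost is $O_P(1/n)$. Glynn and Infanger [9] drew no conclusion from their empirical comparison of the two sampling schemes. Under the hypotheses of Theorem 2(c), common random numbers are better by at least a factor of order $n^{1/3}$.

## 4 The range of validity of the confidence bounds

Fix $\alpha\in(0,1)$, and define $\eta$ by $\Phi(\eta)^m=1-\alpha$. We consider

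$$\underline z=V_m-\frac{\eta\,\sigma(x^*)}{\sqrt n},\qquad\underline z'=V_m-\frac{\eta\,\sigma(X_I)}{\sqrt n}.$$

The first is the bound of [9, Theorem 1]. The second replaces the unknown $\sigma(x^*)$ by the standard deviation at a computed iterate. It idealizes the procedure of [9, Sect. 4], in that the standard deviation is evaluated exactly.

**Theorem 3** *Assume A1, A2 and (8). Then*

$$\underline z=z^*+(\gamma-\nu)r+O_P(\delta)+o_P(r),\qquad\underline z'=z^*+(\gamma+\nu)r+O_P(\delta)+o_P(r).\tag{19}$$

*(a) If $\log m=o(n^{1/3})$, then $\liminf P(\underline z\le z^*)\ge1-\alpha$, and the same holds for $\underline z'$.*

*(b) If $(\log m)/n^{1/3}\to\infty$, then $P(\underline z\le z^*)$ tends to $0$ when $\gamma-\nu>0$ and to $1$ when $\gamma-\nu<0$. The same holds for $\underline z'$ with $\gamma+\nu$ in place of $\gamma-\nu$.*

*Proof* The normal tail estimate gives $\eta^2=2\log m-\log\log m+O(1)$, so $\eta/\sqrt n=\sqrt{2\bar r}+O(\delta)$. The first expansion now follows from Theorem 2(a). By (10) and Theorem 2(b),

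$$\underline z'-\underline z=\frac{\eta}{\sqrt n}\big(\sigma-\sigma(X_I)\big)=2\nu r+O_P(\delta)+o_P(r),$$

which gives the second. Since $r/\delta=(\log m)^{3/2}/\sqrt n$, part (b) follows from (19).

In case (a), $\eta=o(n^{1/6})$. By Cramér's theorem [7, Sect. XVI.7], the upper tail of a standardized mean of bounded iid variables is asymptotically equivalent to the normal tail at such arguments. For fixed $t>0$, therefore,

$$mP\big(\hat z_1(x^*)>z^*+\eta\sigma/\sqrt n-t\delta\big)\to-e^{\sqrt2\,t/\sigma}\log(1-\alpha).$$

Because $V_m\le\max_{i\le m}\hat z_i(x^*)$, it follows that

$$\liminf P(\underline z\le z^*-t\delta)\ge(1-\alpha)^{\exp(\sqrt2\,t/\sigma)}.$$

Moreover, $\underline z'-\underline z=O_P(\sqrt{r\theta})=o_P(\delta)$ in this case. Letting $t\downarrow0$ proves (a). □

For smooth problems, part (a) extends the range $m=o(n^{1/2})$ of [9] up to $\log m=o(n^{1/3})$. In that range, (19) places the bound within $O_P(\delta)=o_P(n^{-1/2})$ of $z^*$. The correction proposed in [5] thus removes a bias that is really present, and its leading constant is exact.

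The difference $2\nu r$ between the two bounds is a consequence of (2). The algorithm moves toward decisions of low variance, so the variance at its iterates tends to understate the variance at $x^*$.

## 5 Multistage programs

Consider a fixed number $S$ of random stages with independent data $\Lambda_t=(q_t,T_t,W_t,h_t)$. The decisions lie in polytopes $H_0,\dots,H_S\subset\mathbb R^d$ of diameter at most $D$. For a continuous convex function $\varphi$ on $H_t$ and $x\in H_{t-1}$, put

$$\mathcal T_t\varphi(x,\Lambda_t)=\min\{q_ty+\varphi(y):\ W_ty=h_t+T_tx,\ y\in H_t\}.$$

The nested robust problem of radius $s$ is defined by

$$R^s_S=0,\qquad R^s_{t-1}(x)=\mathcal E_s\big(\mathcal T_tR^s_t(x,\Lambda_t)\big),\qquad\rho(s)=\min_{x\in H_0}\{cx+R_0^s(x)\}.$$

The original problem corresponds to $s=0$.

**Algorithm 2** Start with the models $M_0=\dots=M_S=0$. Each iteration has two passes.

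1. Let $x_0$ minimize $cx+M_0(x)$. Draw a new path $\Lambda_1,\dots,\Lambda_S$, and let $x_t$ be a minimizer in $\mathcal T_tM_t(x_{t-1},\Lambda_t)$, selected measurably without using later draws.
2. For $t=S,\dots,1$, draw $n$ new copies of $\Lambda_t$. Average the supporting cuts of the corresponding functions $\mathcal T_tM_t$ at $x_{t-1}$. Replace $M_{t-1}$ by its maximum with this average.

Let $V_i$ and $X_i$ be the first-stage value and solution after $i$ iterations, so that $X_i$ starts the next forward pass.

**A3.** All stage problems are feasible, and their feasible points satisfy $0\le q_ty\le B/S$. There are constants $L_0,\dots,L_S\le L$ such that $\mathcal T_t\varphi(\cdot,\Lambda_t)$ is $L_{t-1}$-Lipschitz whenever $\varphi$ is convex and $L_t$-Lipschitz. The cuts selected for such functions have slopes of norm at most $L_{t-1}$.

**Theorem 4** *Assume A3, and let $m,n\to\infty$. Then*

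$$|V_m-\rho(r)|+\big(cX_I+R_0^r(X_I)-\rho(r)\big)\to0$$

*in probability. If $(\log m)/\log n\to\infty$, this quantity is $O_P(\delta\log n+n^{-1/2})$, and hence $o_P(\sqrt r)$.*

*Proof* By induction, $M_t$ and $R_t^s$ are convex and $L_t$-Lipschitz, with values in $[0,(S-t)B/S]$. Let $8B/\sqrt n\le\epsilon\le B$. Partition each $H_t$, $t<S$, into at most $N=(1+4LD/\epsilon)^d$ cells of diameter at most $\epsilon/L$. Put

$$\lambda=1+\frac{2Br}{\epsilon},\qquad p=\frac{\epsilon}{2B}e^{-\lambda},\qquad K=\log\frac{4SN}{\alpha p^S},$$

and suppose that $K\le\log m$. Applying (4) to an indicator gives

$$Q(F)\le\frac{r+pe^\lambda}{\lambda}\le\frac\epsilon B\quad\text{whenever }P(F)\le p\text{ and }\mathrm{KL}(Q\|P)\le r.\tag{20}$$

For the upper bound, let $s'=r+K/n$ and fix one point in each cell. By Lemma 1 and a union bound, the following holds with probability at least $1-\alpha$. In each of the first $m$ backward passes, at every stage and every such point $x$, the sample mean of $\mathcal T_tR_t^{s'}(x,\Lambda_t)$ is at most $R^{s'}_{t-1}(x)$. The inequality extends to all $x$ with an error of $2\epsilon$. Backward induction on $t$ then gives $M_t\le R_t^{s'}+2(S-t)\epsilon$ throughout these iterations. Thus

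$$V_m\le\rho(s')+2S\epsilon.\tag{21}$$

For the lower bound, let $s=r-K/n$ and $e_t=4(S-t)\epsilon$. Call a cell of $H_t$, and each of its points, *saturated* if $M_t\ge R_t^s-e_t$ on the cell. All of $H_S$ counts as saturated. Since the models increase, a saturated cell stays saturated.

Fix the models at the start of an iteration. We claim that, given the forward path up to an unsaturated $x_{t-1}$, the iteration saturates a new cell with probability at least $\frac14p^{S-t}e^{-ns}$. We argue by backward induction on $t$.

If $x_t$ is unsaturated with conditional probability greater than $p$, the claim follows from the induction hypothesis. Otherwise, which is always the case for $t=S$, the outcomes leading to an unsaturated $x_t$ form an event $F$ of probability at most $p$. Outside $F$, we have $q_tx_t+M_t(x_t)\ge q_tx_t+R_t^s(x_t)-e_t$. Therefore

$$\mathcal T_tM_t(x_{t-1},\Lambda_t)\ge\mathcal T_tR_t^s(x_{t-1},\Lambda_t)-e_t-B\,1_F.$$

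By (20), applying $\mathcal E_s$ to the left side gives at least $R_{t-1}^s(x_{t-1})-e_t-\epsilon$. By Lemma 1, its sample mean is at least $R_{t-1}^s(x_{t-1})-e_t-2\epsilon$ with probability at least $\frac14e^{-ns}$. Updating $M_t$ earlier in the backward pass can only increase this mean. The new cut and $R^s_{t-1}$ each vary by at most $\epsilon$ over the cell of $x_{t-1}$, so that cell becomes saturated. This proves the claim.

There are at most $SN$ cells. Hence the expected number of $i\le m$ for which $X_i$ is unsaturated after iteration $i$ is at most $4SNp^{-S}e^{ns}=\alpha m$. With probability at least $1-\alpha$, then,

$$V_m\ge V_I\ge cX_I+R_0^s(X_I)-4S\epsilon.\tag{22}$$

By (5), applied at each stage, replacing $s'$ or $s$ by $r$ in (21) or (22) costs at most

$$SB\,\frac{K}{\log m}\min\{1,\sqrt r\}.$$

For fixed $\epsilon$, we have $K=O(1+r)=o(\log m)$, which proves the first assertion. For $\epsilon=8B/\sqrt n$, we have $K=O(\log n+(\log m)/\sqrt n)$, which proves the second. □

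## 6 Extensions

We return to the two-stage problem under A1.

**Extension 1: Stabilization**

The proof of Theorem 1 uses the rule for choosing $X_i$ only through $N$. Consider the following variant of the level method [18]. Let $v_i$ be the smallest multiple of $\epsilon/2$ that is at least $V_i$, and let $X_i$ be the projection of $X_{i-1}$ onto $\{x\in H:\max_{k\le i}\ell_k(x)\le v_i\}$.

While $v_i$ stays constant, these sets are nested and nonempty, so the squared step lengths sum to at most $D^2$. An $\epsilon$-deep index that leaves the level unchanged forces a step of length at least $\epsilon/(2L)$. Since $-LD\le V_i\le B$, Theorem 1 holds with

$$N=\Big(2+\frac{2(B+LD)}\epsilon\Big)\Big(1+\frac{4L^2D^2}{\epsilon^2}\Big).$$

For this method, the number of iterations required by Theorem 1 is polynomial in $1/\epsilon$ and has no explicit dependence on the dimension.

**Extension 2: Dropping cuts**

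Suppose that only the last $j$ cuts are retained, where $2\le j\le m$. The proofs of Lemma 2 and Theorem 1 apply within the last $j$ iterations. They give the two bounds on $V_I$ in (7), with $j$ in place of $m$ and $I$ uniform on those iterations. The radius becomes $(\log j)/n$.

Glynn and Infanger [9] leave open the case in which the retained cuts are selected from the data. The quantile $\eta$ can then no longer be based on the number of retained cuts. Take $f(x,\Lambda)=|x|+\zeta$ on $[-1,1]$, where $\zeta$ is a nondegenerate Bernoulli variable and the selected slopes are $\pm1$. Keeping the best cut of each slope leaves the master problem unchanged. If $m\to\infty$ and $r\to0$, Corollary 1(c) and Lemma 3(a) give

$$V_m-z^*=(1+o_P(1))\,\sigma(0)\sqrt{2r}.$$

A bound that uses the quantile for two cuts therefore has coverage tending to zero.

**Extension 3: Importance sampling and integer variables**

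Suppose that scenarios are drawn from a fixed law $\tilde P$, with a bounded likelihood ratio $l=dP/d\tilde P$. Section 2 then applies to the cost $cx+l(\Lambda)z^*(x;\Lambda)$, with the ball centered at $\tilde P$. The choice of sampling distribution thus changes the limiting problem. Section 2 also makes no use of the convexity of $H$, so it covers integer first-stage variables.

## 7 An example

Consider the newsvendor problem $f(x,h)=x/2+(h-x)^+$ on $H=[0,1]$, with $h$ uniform on $[0,1]$. Here $x^*=1/2$, $\Gamma=1$ and $\sigma^2=5/192$. At $x^*$, the third central moment of the cost is $1/256$ and $\operatorname{cov}(f,g)=-1/16$. Hence

$$\gamma=\frac1{20},\qquad\nu=\frac3{20}.$$

Assume (8), and let $(\log m)/n^{1/3}\to\infty$. By Theorem 2, the excess cost is asymptotic to $3r/20$, so it grows with the iteration count. By Theorem 3, $\underline z=z^*-r/10+o_P(r)$ and $\underline z'=z^*+r/5+o_P(r)$. The bound that uses $\sigma(x^*)$ has coverage tending to one, while the bound that uses the variance at a computed iterate has coverage tending to zero.

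Now add to the second-stage cost an independent charge that equals $1$ with probability $1/4$ and $0$ otherwise. The minimizer is unchanged, but $\gamma=25/164$ and $\nu=3/164$. In the same regime, both bounds then have coverage tending to zero.
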